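# A Short Proof of the Cassuto–Ziv Theorem on Compression with Clustered References

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder describes a binary vector of length $n$ to a decoder that holds a reference vector within Hamming distance $pn$. The encoder knows only a set of candidate references, whose clustering is measured by a parameter $p'\le p$. For $p\le 1/2$, Cassuto and Ziv obtained zero-error compression at average rate $H(p)+H(p')+\epsilon$ using a shared random hash function. Their proof relies on the diametric theorem for anticodes. We give a self-contained proof whose only counting argument is an induction with a one-line algebraic step. It also lowers the rate to $H(\min\{p+p',1/2\})+\epsilon$. This meets the lower bound for simple-hashing schemes with a uniformly random hash function.

## I. Introduction

A receiver that already stores a sequence similar to the sender's should need only a short message to learn the sender's sequence. When the two sequences have a known joint distribution, the Slepian–Wolf theorem [1] says how short. When the only promise is a Hamming distance of at most $pn$, and no error is tolerated, Orlitsky and Viswanathan [2] relate the problem to error-correcting codes. Gilbert–Varshamov codes then give rate $H(2p)$ for $p\le 1/4$, where $H$ is the binary entropy function.

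Cassuto and Ziv [3] asked what is gained when the encoder also knows a set $Z$ containing the decoder's reference. They measure the clustering of $Z$ by its *$p$-spread* $p'\le p$. Their main theorem for this model [3, Theorem 1] is that a *simple-hashing* scheme achieves zero error at average rate $H(p)+H(p')+\epsilon$, with $p\le 1/2$ implicit. They also prove the lower bound $H(p+p')$ for such schemes and leave the gap open. This achievability theorem is our subject. We do not treat the low-complexity constructions that form the second part of [3].

The difficulty in the theorem is to count the vectors that could be mistaken for the input. In [3] the number of possible references is bounded by the diametric theorem, due to Kleitman [4] for binary vectors and to Ahlswede and Khachatrian [5] for general alphabets. That number is then multiplied by an estimate of the volume of a Hamming ball. The binary diametric theorem has proofs by shifting and by eigenvalue interlacing; see Huang, Klurman and Pohoata [6]. The shortest earlier substitute known to us is the rank argument of Dvir and Moran [7] and of [6, Section 2], which loses a harmless factor of two. It builds a polynomial over $\mathbb F_2$ that yields an identity matrix and applies the Croot–Lev–Pach rank lemma [8]. The volume estimate is still needed afterwards.

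The proof in Section III-A needs no diametric theorem, rank lemma or volume estimate. It has two ingredients. First, the *whole set* of vectors confusable with the input has diameter at most $2(p+p')n$, so one count suffices. This observation is also what improves the rate. Second, that count follows directly in exponential form from a short induction on two sets.

The induction and its algebraic step are adapted from the proof of the four functions theorem of Ahlswede and Daykin [9] (see also [10, Chapter 6]). The coding scheme is that of [3] with a shorter hash. Our contribution is the analysis that combines them.

## II. Problem Model and Definitions

Fix $0<p<1$ and $0\le p'\le p$, and write $d_H$ for Hamming distance. The encoder receives $\boldsymbol y\in\{0,1\}^n$ and $Z\subseteq\{0,1\}^n$, and outputs a binary string $ENC(\boldsymbol y,Z)$. The decoder receives this string and some $\boldsymbol z\in Z$ with $d_H(\boldsymbol y,\boldsymbol z)\le pn$. No distribution is placed on $\boldsymbol y$, $\boldsymbol z$ or $Z$.

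### A. Clustered references: the $p$-spread parameter

**Definition 1.** The *$p$-spread* of $Z$ is $D/(2n)$, where $D$ is the largest distance not exceeding $2pn$ between two members of $Z$, possibly equal.

We call $(\boldsymbol y,Z)$ an *instance* if $Z$ has $p$-spread at most $p'$. Equivalently, for all $\boldsymbol z,\boldsymbol z'\in Z$,

$$
d_H(\boldsymbol z,\boldsymbol z')\le 2pn\quad\Longrightarrow\quad d_H(\boldsymbol z,\boldsymbol z')\le 2p'n. \tag{1}
$$

This includes the sets of spread exactly $p'$ considered in [3].

### B. Hamming balls and the confusable set

Let $B_r(\boldsymbol x)$ be the set of vectors within distance $r$ of $\boldsymbol x$. The *confusable set* of an instance is

$$
S\triangleq\bigcup_{\boldsymbol z\in Z\cap B_{pn}(\boldsymbol y)}B_{pn}(\boldsymbol z).
$$

Whichever reference the decoder holds, all its candidates for the input lie in $S$.

We write $H(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$, and for $\alpha\ge0$ we put

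$$
\bar H(\alpha)\triangleq H(\min\{\alpha,1/2\}).
$$

The function $\bar H$ is concave and vanishes at $0$, so $\bar H(\alpha+\beta)\le\bar H(\alpha)+\bar H(\beta)$.

### C. Random hash functions

The encoder and decoder share a function $u$ drawn uniformly from all maps $\{0,1\}^n\to\{0,1\}^m$. The length $m$ does not depend on the instance. Probabilities and expectations are over this shared randomness.

A *collision* is the event that $u(\boldsymbol x)=u(\boldsymbol y)$ for some $\boldsymbol x\in S\setminus\{\boldsymbol y\}$. By the union bound,

$$
\Pr[\text{collision}]\le |S|\,2^{-m}. \tag{2}
$$

## III. Compression Rate of Simple Hashing

We work with the following class of schemes from [3].

**Definition 2.** A *zero-error average-rate* scheme recovers $\boldsymbol y$ for every instance, every $\boldsymbol z\in Z\cap B_{pn}(\boldsymbol y)$ and every value of the shared randomness. Its rate on an instance is $\mathbb E|ENC(\boldsymbol y,Z)|/n$. It is a *simple-hashing* scheme if, with probability tending to $1$ as $n\to\infty$, there is no collision and the output is $u(\boldsymbol y)$, apart from a flag bit.

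As printed, [3, Definition 3] excludes collisions around all $\boldsymbol z\in Z$. The construction and proof there concern only references within distance $pn$ of $\boldsymbol y$, and we follow them. This reading is necessary. Otherwise $Z=\{0,1\}^n$ would require $u(\boldsymbol y)$ to differ from the hashes of all $2^n-1$ other vectors, ruling out any compression.

### A. Achievable rate

The first result contains [3, Theorem 1] as its last assertion.

**Theorem 1.** *For $0<p<1$, $0\le p'\le p$ and $\epsilon>0$, there is a simple-hashing zero-error average-rate scheme such that, uniformly over instances,*

$$
\lim_{n\to\infty}\frac{\mathbb E|ENC(\boldsymbol y,Z)|}{n}=\bar H(p+p')+\epsilon. \tag{3}
$$

*If $p\le1/2$, this limit is at most $H(p)+H(p')+\epsilon$.*

We first describe the scheme, which differs from [3, Construction 1] only in the value of $m$.

**Construction 1.** Set $m=\lceil n(\bar H(p+p')+\epsilon)\rceil$.

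**Encoder:** Send $(0,u(\boldsymbol y))$ if there is no collision, and $(1,\boldsymbol y)$ if there is one.

**Decoder:** On flag $1$, return the vector that follows. On flag $0$, return the member of $B_{pn}(\boldsymbol z)$ with the received hash value.

All the counting is done by the next lemma.

**Lemma 2.** *Let $0<\lambda\le1$ and $l\in\mathbb R$. Suppose $A,C\subseteq\{0,1\}^n$ satisfy $d_H(\boldsymbol a,\boldsymbol c)\le l$ for all $\boldsymbol a\in A$ and $\boldsymbol c\in C$. Then*

$$
|A|\,|C|\le(1+\lambda)^{2n}\lambda^{-l}.
$$

*Proof.* We use induction on $n$. For $n=0$, either $|A||C|=0$, or $|A||C|=1$ and $l\ge0$. The claim holds in both cases.

For $n\ge1$, let $a_i$ and $c_i$ count the vectors of $A$ and of $C$ that end in the bit $i$. Delete this last bit. Two vectors with equal last bits keep their distance, and two with different last bits come closer by one. With $K=(1+\lambda)^{2n-2}\lambda^{-l}$, the induction hypothesis for $l$ and for $l-1$ therefore gives

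$$
a_0c_0,\ a_1c_1\le K,\qquad a_0c_1,\ a_1c_0\le\lambda K.
$$

Hence

$$
K(a_0+a_1)(c_0+c_1)=(K+a_0c_1)(K+a_1c_0)-(K-a_0c_0)(K-a_1c_1)\le(1+\lambda)^2K^2.
$$

Dividing by $K$ proves the claim. ∎

*Proof of Theorem 1.* The decoder never errs, because $\boldsymbol y\in B_{pn}(\boldsymbol z)\subseteq S$ and flag $0$ is sent only when no other member of $S$ has hash value $u(\boldsymbol y)$.

Put $\alpha=p+p'$. Two references in $Z\cap B_{pn}(\boldsymbol y)$ are within distance $2pn$ of each other, and so within $2p'n$ by (1). Any two members of $S$ are therefore within distance $pn+2p'n+pn=2\alpha n$.

If $\alpha<1/2$, apply Lemma 2 with $A=C=S$, $l=2\alpha n$ and $\lambda=\alpha/(1-\alpha)$ to get

$$
|S|\le(1+\lambda)^n\lambda^{-\alpha n}=\alpha^{-\alpha n}(1-\alpha)^{-(1-\alpha)n}=2^{n\bar H(\alpha)}. \tag{4}
$$

If $\alpha\ge1/2$, then $|S|\le2^n=2^{n\bar H(\alpha)}$ trivially.

By (2), the collision probability $P$ is at most $2^{-\epsilon n}$, so the scheme is simple-hashing. Its expected output length is $1+(1-P)m+Pn$, which gives (3). Finally, $\bar H(p+p')\le\bar H(p)+\bar H(p')$, and the right side equals $H(p)+H(p')$ when $p\le1/2$. ∎

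**Discussion.** For $p'<p\le1/4$, the rate $H(p+p')$ is always below the rate $H(2p)$ obtained from [2]. The bound $H(p)+H(p')$ need not be. For example, at $p=0.05$ and $p'=0.04$,

$$
H(p+p')\approx0.436,\qquad H(2p)\approx0.469,\qquad H(p)+H(p')\approx0.529.
$$

The hash function enters the proof only through (2). As in [3], any universal class [11] may therefore be used. The $\epsilon$ can also be removed: taking $m=\lceil n\bar H(p+p')+\log_2n\rceil$ gives $P\le1/n$ and an expected length of at most $n\bar H(p+p')+\log_2n+3$.

We do not claim the inequality of Lemma 2 as new. The four functions theorem [9] states that nonnegative functions on $\{0,1\}^n$ with $f(\boldsymbol v)g(\boldsymbol w)\le h(\boldsymbol v\wedge\boldsymbol w)k(\boldsymbol v\vee\boldsymbol w)$ for all $\boldsymbol v,\boldsymbol w$ satisfy $\sum f\sum g\le\sum h\sum k$. Lemma 2 is the case in which $f=\lambda^l\mathbf 1_A$, $g$ indicates the bitwise complements of members of $C$, $h(\boldsymbol v)=\lambda^{|\boldsymbol v|}$ and $k(\boldsymbol v)=\lambda^{n-|\boldsymbol v|}$. Here $|\boldsymbol v|$ is the Hamming weight. The proof above does not invoke that theorem.

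### B. A matching converse for simple hashing

Theorem 1 does not depend on this subsection. To show that its rate cannot be lowered within the class, we restate the converse argument of [3, Theorem 2], including the range $p+p'>1/2$.

**Theorem 3.** *For $0<p<1$ and $0\le p'\le p$, every simple-hashing zero-error average-rate scheme with a uniformly random hash function satisfies*

$$
\liminf_{n\to\infty}\ \max_{(\boldsymbol y,Z)}\frac{\mathbb E|ENC(\boldsymbol y,Z)|}{n}\ge\bar H(p+p'),
$$

*where the maximum is over instances.*

*Proof.* Fix $\boldsymbol y$ and take $Z=B_{p'n}(\boldsymbol y)$, which satisfies (1). Then $S=B_r(\boldsymbol y)$ with $r=\lfloor pn\rfloor+\lfloor p'n\rfloor$. The standard estimate $\binom nj\ge2^{nH(j/n)}/(n+1)$, at $j=\min\{r,\lfloor n/2\rfloor\}$, gives

$$
|S|\ge2^{n\bar H(p+p')-o(n)}.
$$

The hash values are independent, so the probability of no collision is

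$$
(1-2^{-m})^{|S|-1}\le\exp\!\big(-(|S|-1)2^{-m}\big).
$$

This probability must tend to $1$, so $2^m\ge|S|-1$ for all large $n$. Thus $m\ge n\bar H(p+p')-o(n)$. The output has at least $m$ bits with probability tending to $1$, and the theorem follows. ∎

The converse also explains the condition $p\le1/2$, which enters [3] through its estimate of ball volumes. For $p>1/2$ the best simple-hashing rate is exactly $1$. The bound $H(p)+H(p')$ then fails in general, for example at $p'=0$. Whenever $H(p)+H(p')\ge1$, it still follows from (3).

## IV. Conclusion

The achievability theorem of Cassuto and Ziv follows from the triangle inequality, a union bound and one short induction. Together with their converse argument, the same proof identifies $\bar H(p+p')$ as the optimal rate of simple hashing with a uniformly random hash function. The converse does not cover structured hash families, or encoders that use $Z$ in other ways. We have not determined the optimal rate for those schemes.
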